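# A Short Proof of the Quadratic Bound for Dual Ascent Shortest Path Trees, without Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pallottino and Scutellà (1996) introduced a family of dual ascent algorithms which build a shortest path tree from a dual feasible price vector. Their main theorem states that the algorithm based on *global_reprice* runs in $O(n^2)$ time on a simple directed graph with $n$ nodes, provided that the arcs entering each node are pre-sorted. We give a simpler proof, which also removes the sorting hypothesis. Correctness follows because every new price lies in a certain interval. The time bound follows because prices only rise while their upper bounds only fall. The interval argument also yields correctness and the $O(mn)$ bound, for $m$ arcs, of all five global updating operations when the prices are updated simultaneously.

**ACM–CR Subject Classification:** G.2.2; F.2

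**Keywords and phrases:** Shortest path tree, dual ascent, amortised analysis

## Introduction

A dual ascent algorithm for the Shortest Path Tree problem (SPT) raises feasible node prices until a spanning tree of tight arcs appears. The scheme *Global_Dual* of Pallottino and Scutellà (1996) does this with any of five updating operations, one of which gives the algorithm of Dijkstra (1959). They establish correctness through four separate lemmas and obtain an $O(mn)$ bound. Their Theorem 5.1 lowers the bound to $O(n^2)$ for *global_reprice*, assuming that the backward stars are sorted by initial reduced cost.

Their proof maintains, at every node outside the tree, a minimum over the arcs coming from other such nodes. It sorts these arcs, shows that the price changes preserve their order, and reads off the first one. The cost of sorting, $O(m\log n)$, is not included in the bound and may exceed it.

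We observe that the minimum is never needed. The algorithm only asks whether some arc entering $j$ satisfies
$$\pi(i)+l(i,j)<\beta_j,$$
where $\pi$ is the price vector and $\beta_j$ is the best value offered to $j$ by the current tree. The left side never falls and the right side never rises, so an arc which fails this test once can be forgotten. The sorting, the reduced costs and the order invariant all disappear from the proof, and the same iterations are carried out in $O(n^2)$ total time on unsorted input. The bound concerns this particular algorithm; for SPT itself it is already attained by Dijkstra's.

Section 2 defines the algorithms and discusses related work. The proof of the main theorem consists of Section 3 (correctness) and the first part of Section 5 (time). Section 4 treats the other operations and is not needed for that theorem.

## 2. Dual ascent algorithms for SPT

Throughout, $G=(N,A)$ is a simple directed graph with $n$ nodes, $m$ arcs and real lengths $l(i,j)$, in which every node is reachable from a root $r$. We write $BS(j)$ and $FS(j)$ for the sets of arcs entering and leaving $j$. Additions, subtractions and comparisons have unit cost.

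The algorithms keep a price vector $\pi$ and a directed tree $T=(N_T,A_T)$, rooted at $r$, such that

(i) $\pi(j)\le\pi(i)+l(i,j)$ for every $(i,j)\in A$ ($\pi$ is *feasible*);

(ii) $\pi(j)=\pi(i)+l(i,j)$ for every $(i,j)\in A_T$ ($T$ is *tight*).

As in the original paper, an initial pair is given. It usually consists of the root alone and any feasible $\pi$, for instance $\pi=0$ when the lengths are non-negative. Negative arcs and zero length cycles are allowed.

Summing (i) shows that every path from $r$ to $j$ has length at least $\pi(j)-\pi(r)$, and by (ii) a tree path has exactly this length. So $T$ is a shortest path tree as soon as it spans $G$.

For each $j\notin N_T$, with $\min\emptyset=+\infty$, put
$$
\begin{aligned}
\beta_j&=\min\{\pi(i)+l(i,j):(i,j)\in A,\ i\in N_T\},\\
\eta_j&=\min\{\pi(i)+l(i,j):(i,j)\in A,\ i\notin N_T\},\\
\gamma_j&=\min\{\beta_j,\eta_j\}.
\end{aligned}
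$$
Let $\delta=\min\{\beta_j-\pi(j):j\notin N_T\}$, and let $w$ attain this minimum. Reachability makes $\delta$ and each $\gamma_j$ finite, and (i) gives $\delta\ge0$. The operation *global_reprice* assigns to $j\notin N_T$ the new price
$$
\pi'(j)=\begin{cases}\beta_j,&\text{if }\gamma_j=\beta_j,\\ \pi(j)+\delta,&\text{otherwise.}\end{cases}
$$
Tree nodes keep their prices. The following iteration is repeated until $T$ spans $G$.

*Typical iteration of Global_Dual*

1. Compute $\delta$ and $w$.
2. Compute $\pi'(j)$ for every $j\notin N_T$, and then set $\pi:=\pi'$.
3. *Link* to $T$ every $j\notin N_T$ with $\pi(j)=\beta_j$, through an arc attaining $\beta_j$.
4. For each newly linked $i$ and each $(i,h)\in FS(i)$ with $h\notin N_T$, set $\beta_h:=\min\{\beta_h,\pi(i)+l(i,h)\}$, recording an arc which attains the minimum.

Here the prices change simultaneously, as in the lemmas of Pallottino and Scutellà. Their pseudocode can also be read as updating one node at a time. For *global_reprice*, that reading is covered at the end of Section 5.

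Related rules for settling several nodes at once were later studied by Crauser, Mehlhorn, Meyer and Sanders (1998), by Garg (2018), who also keeps lower and upper bounds, and by Kainer and Träff (2019). The latter maintain the required minima with heaps or pre-sorted lists (their Propositions 1 and 3), and offer an approximate rule when both are avoided.

The list technique used below is standard. Skipping for good the entries which cannot become useful again is the idea behind the current arc in maximum flow algorithms (Goldberg&Tarjan, 1988) and behind list scanning in constraint propagation (see Gent, 2013). Discarding arcs by comparison with distance bounds occurs in the auction algorithms of Bertsekas, Pallottino and Scutellà (1995). Our contribution is to notice that the test made by *global_reprice* has the monotonicity which this technique requires.

## 3. An interval of admissible prices

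For $j\notin N_T$, consider the interval
$$I_j=\big[\,\pi(j)+\delta,\ \min\{\beta_j,\eta_j+\delta\}\,\big].$$
It is not empty, since $\pi(j)+\delta\le\beta_j$ by the choice of $\delta$, and $\pi(j)\le\eta_j$ by (i).

**Lemma 3.1-** *If $\pi'(j)\in I_j$ for every $j\notin N_T$, then the iteration lowers no price, maintains* (i) *and* (ii)*, and links $w$.*

Proof:

No price falls, because $\delta\ge0$. Hence (i) persists on arcs entering $N_T$. For an arc $(i,j)$ with $j\notin N_T$,
$$
\begin{aligned}
\pi'(j)&\le\beta_j\le\pi(i)+l(i,j)=\pi'(i)+l(i,j)&&\text{if } i\in N_T,\\
\pi'(j)&\le\eta_j+\delta\le\pi(i)+\delta+l(i,j)\le\pi'(i)+l(i,j)&&\text{if } i\notin N_T.
\end{aligned}
$$
Condition (ii) persists because tree prices are fixed and only tight arcs are added. Finally, $I_w=\{\beta_w\}$, so $w$ is linked. ♦

The operation *global_reprice* picks the right end of $I_j$ when $\beta_j\le\eta_j$, and the left end otherwise. It therefore produces a shortest path tree in at most $n-1$ iterations.

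## 4. The other dual updating operations

The remaining operations of the family are listed below. We use $\pi(j)+\delta\le\beta_j$ to write *extended_reprice* without cases.

| Operation | New price of $j\notin N_T$ |
|---|---|
| *classic_reprice* | $\pi(j)+\delta$ |
| *extended_reprice* | $\max\{\pi(j)+\delta,\gamma_j\}$ |
| *double_reprice* | $\min\{\beta_j,\eta_j+\delta\}$ |
| *selected_reprice* | $\beta_w$ if $j=w$, and $\gamma_j$ otherwise |

The last operation also deletes from the graph all arcs $(i,w)$ with $i\notin N_T$.

The ends of $I_j$ are thus the prices given by *classic_reprice* and *double_reprice*. That the global and extended prices lie between them is part of the dominance relationship in Section 4 of Pallottino and Scutellà (1996), derived there after the separate correctness proofs. By Lemma 3.1, lying between them is already sufficient for correctness.

**Property 4.1-** *With simultaneous updates and any of the five operations, Global_Dual returns a shortest path tree of $G$ in $O(mn)$ time.*

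Proof:

Since $\gamma_j\le\min\{\beta_j,\eta_j+\delta\}$, Lemma 3.1 covers every operation except *selected_reprice*.

That operation lowers no price, links $w$, and gives $\pi'(j)\le\pi(i)+l(i,j)$ on every surviving arc. So (i) and (ii) hold in the surviving graph. The deleted arcs are non-tree arcs entering a node which joins the tree, so all nodes remain reachable.

Let $\pi^*$ be the final prices. It remains to check (i) for $\pi^*$ on a deleted arc $(i,w)$. Let $p$ be the vector which *classic_reprice* would have produced in the iteration of the deletion. By Lemma 3.1, $p$ is feasible in the graph at the start of that iteration, which contains $(i,w)$ and the final tree. As $p(r)=\pi^*(r)$, summing along the tree path to $i$ gives $p(i)\le\pi^*(i)$. Hence
$$\pi^*(w)=p(w)\le p(i)+l(i,w)\le\pi^*(i)+l(i,w).$$

In all five cases there are at most $n-1$ iterations, and each costs $O(m)$ when the minima are computed directly. ♦

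## 5. The quadratic bound without sorting

Call an arc $(i,j)$ with $j\notin N_T$ *pending* if $\pi(i)+l(i,j)<\beta_j$. Then $\gamma_j=\beta_j$ holds exactly when no pending arc enters $j$.

**Theorem 5.1-** *Started from a pair satisfying* (i) *and* (ii)*, Global_Dual with global_reprice returns a shortest path tree, and it can be implemented in $O(n^2)$ total time whatever the order of the backward stars.*

Proof:

By Section 3, the algorithm is correct, performs at most $n-1$ iterations, and never lowers a price. Step 4 never raises any $\beta_j$. So an arc which is not pending never becomes pending.

Keep a list $L(j)$, initially a copy of $BS(j)$ in any order. To decide whether $\gamma_j=\beta_j$, perform:

> **while** $L(j)$ is not empty and its first arc is not pending **do** remove that arc from $L(j)$.

If the list is now empty, no pending arc enters $j$; otherwise its first arc is pending. Thus $\gamma_j=\beta_j$ exactly when $L(j)$ is empty.

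Each arc is removed at most once. It is also scanned at most once to initialise or update the values $\beta_j$, namely when its tail enters the tree. All other work takes $O(n)$ time per iteration. The total is $O(m+n^2)=O(n^2)$. ♦

Pre-sorted stars are a special case, so this proves Theorem 5.1 of Pallottino and Scutellà (1996).

We close with the *node by node* reading of their pseudocode. Here $\delta$ and $w$ are fixed at the start of an iteration, and the nodes outside the tree are visited once each, in any order. Each visit reprices the node from the current values and, if it can be linked, performs steps 3 and 4 for it at once.

**Property 5.1-** *Theorem 5.1 also holds when global_reprice is applied node by node.*

Proof:

Let $p$ be the feasible vector which *classic_reprice* would produce at the start of the iteration. A visited node $j$ receives either $p(j)$ or the current value $\gamma_j=\beta_j$. As long as every tree node $i$ has price at least $p(i)$, the feasibility of $p$ gives $\beta_j\ge p(j)$. By induction on the visits, every $j$ therefore receives at least $p(j)$. So no price falls, and the resulting vector satisfies $\pi'\ge p$.

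For any arc $(i,j)$, the price $\pi'(j)$ is $p(j)$ or the value of $\gamma_j$ at the visit of $j$. In both cases it is at most $\pi'(i)+l(i,j)$, which proves (i). Condition (ii) holds as before. The value $\beta_w$ starts at $p(w)$, never rises, and stays at least $p(w)$, so $w$ is linked. The proof of Theorem 5.1 now applies unchanged. ♦

Simultaneous updating is, however, necessary for *double_reprice* in Property 4.1. Take the four arcs with $l(r,w)=1$, $l(r,y)=2$ and $l(w,x)=l(x,y)=0$, and start from the root alone with $\pi=0$, so that $\delta=1$. Visiting $x$ and then $y$ would set $\pi(x)=1$ and link $y$ at price $2$, although its distance from $r$ is $1$.

## References

Bertsekas, D. P., S. Pallottino and M. G. Scutellà (1995), "Polynomial Auction Algorithms for Shortest Paths", *Computational Optimization and Applications*, **4**, 99-125.

Crauser, A., K. Mehlhorn, U. Meyer and P. Sanders (1998), "A Parallelization of Dijkstra's Shortest Path Algorithm", *Mathematical Foundations of Computer Science*, Lecture Notes in Computer Science, **1450**, 722-731.

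Dijkstra, E. W. (1959), "A Note on Two Problems in Connexion with Graphs", *Numerische Mathematik*, **1**, 269-271.

Garg, V. K. (2018), "Removing Sequential Bottleneck of Dijkstra's Algorithm for the Shortest Path Problem", arXiv:1812.10499.

Gent, I. P. (2013), "Optimal Implementation of Watched Literals and More General Techniques", *Journal of Artificial Intelligence Research*, **48**, 231-252.

Goldberg, A. V. and R. E. Tarjan (1988), "A New Approach to the Maximum-Flow Problem", *Journal of the ACM*, **35**, 921-940.

Kainer, M. and J. L. Träff (2019), "More Parallelism in Dijkstra's Single-Source Shortest Path Algorithm", arXiv:1903.12085.

Pallottino, S. and M. G. Scutellà (1996), "Dual Algorithms for the Shortest Path Tree Problem", Technical Report TR-96-03, Dipartimento di Informatica, Università di Pisa.
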